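\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{FedSyl: The Price of Unknown Curvature in Stochastic Subspace Fine-Tuning of Wide Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FedKRSO fine-tunes a layer of width $d$ from rank-$r$ sketches of stochastic gradients, and its convergence bound deteriorates as $d$ grows. We determine how much of this dependence can be removed when the loss has a fixed quadratic upper model $H$ of norm at most $L$ and density at most $\Lambda$. The density bound says that the trace of $H$ on any $a\times b$ block, in any orthonormal bases, is at most $\Lambda(a+b)$. With the one-sided sketches of FedKRSO, the number of gradients needed remains linear in $d$. With two-sided sketches and known $H$, it is independent of $d$. Our main result concerns unknown $H$. Let $\Delta$ be the initial gap and $\sigma^2$ the noise variance, and let $\Lambda\Delta/d\le\epsilon^2\le c\min\{\Lambda\Delta,L\Delta,\sigma^2\}$. Every randomized algorithm that observes only two-sided sketches of fresh stochastic gradients needs $\Omega(\sigma^2\sqrt{d\Lambda\Delta}/(r\epsilon^3))$ of them to reach expected gradient norm $\epsilon$. This holds even for convex losses and adaptively chosen sketches. We also construct FedSyl, a seed-based federated method that attains this bound on non-convex losses, up to a constant factor and the additive cost of full-gradient SGD. The match requires $r\ge4$ and at most $\sigma^2/\epsilon^2$ gradients per round.
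\end{abstract}

\section{Introduction}

Random subspace methods let a device update every weight of a large model without storing a full gradient. In FedKRSO, proposed by Yang et al.~\cite{krso}, each client multiplies the stochastic gradient of a layer of width $d$ by a random matrix of rank $r$, and a seed identifies that matrix to the server. To reach gradient norm $\epsilon$, the noise term of their theorem requires $(d/r)^2L\Delta\sigma^2/\epsilon^4$ stochastic gradients, up to a constant. For $d=768$ and $r=4$, the factor $(d/r)^2$ exceeds $36{,}000$.

There are two natural ways to reduce this factor. One is to use the fact that the curvature of a loss need not be large in every direction. The other is to sketch the gradient from both sides. A LoRA backward pass~\cite{lora} does so, whereas FedKRSO saves computation by omitting one side~\cite[Remark~2]{krso}. We ask how far the dependence on $d$ can be lowered by using both.

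We measure curvature by the \emph{density} $\Lambda$ of a quadratic upper model $H$ of the loss (Section~\ref{sec:prelim}), and we write
\begin{equation}
\kappa=\Lambda\Delta/\epsilon^2 .
\end{equation}
If $H$ is given, bounded density lets a two-sided method avoid any dependence on $d$. In fine-tuning, however, $H$ is not given. For randomized zeroth-order methods under a trace bound, not knowing $H$ costs nothing in high dimension~\cite{peng}. We show that here it costs a factor $\sqrt{d/\kappa}$ in the sketching term. Table~\ref{tab:main} gives the bounds and the regime in which they all hold.

\begin{table}[h]
\centering
\caption{Sketched gradients needed, in units of $\sigma^2/(r\epsilon^2)$ and up to absolute constants, under Assumptions~\ref{as:H} and~\ref{as:noise} with $C\le\kappa\le d$, $4\le r\le d$ and $\epsilon^2\le c\min\{L\Delta,\sigma^2/(NJ)\}$. Here $NJ$ is the number of gradients per round.}
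\label{tab:main}
\begin{tabular}{llcc}
\toprule
Sketches & Upper model $H$ & Lower bound & Upper bound\\
\midrule
One-sided, as in FedKRSO & known or unknown & $d$ & $dL\Delta/\epsilon^2$\\
\textbf{Two-sided} & \textbf{unknown} & $\sqrt{d\kappa}$ & $\sqrt{d\kappa}+rL\Delta/\epsilon^2$\\
Two-sided & known & $\kappa$ & $\kappa+rL\Delta/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

In these units, $rL\Delta/\epsilon^2$ is the cost of SGD with full gradients. The first and last rows have short proofs and serve as baselines. The contribution of this paper is the middle row:
\begin{itemize}
\item We prove the lower bound $\sqrt{d\kappa}$ for all randomized algorithms (Theorem~\ref{thm:lower}). It allows any number of seeds, adaptive subspaces, local steps, momentum, and unlimited memory and communication. The hard loss is convex and is the same on every client.
\item We construct an unbiased two-sided gradient estimator that never uses $H$. Over $n$ uses, its total relative variance in the $H$-norm is at most $18\Lambda(2n+d)$, for every $H$ of density at most $\Lambda$ at once (Lemma~\ref{lem:total}).
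\item The resulting method, FedSyl, attains the upper bound of the middle row on non-convex losses with no assumption on heterogeneity (Theorem~\ref{thm:upper}).
\end{itemize}
Our lower bounds use an oracle that is unbiased, has bounded variance, draws fresh noise on each call and returns no function values. They concern wide layers, meaning $d\ge\kappa$. The upper bounds hold for every width $d\ge r$.

\section{Related Work}

\subsubsection{Subspace Methods for Fine-Tuning}
Flora~\cite{flora}, GoLore~\cite{golore} and RSO~\cite{rso} project gradients onto random subspaces from one side, and FedKRSO~\cite{krso} brings this approach to federated learning. Later federated methods let all clients share one subspace~\cite{ssf,fedlore}, as we do. Li et al.~\cite{li} study optimal low-rank gradient estimators.

\subsubsection{Optimization under Concentrated Curvature}
Malladi et al.~\cite{mezo} explain zeroth-order fine-tuning by a small Hessian trace. Peng et al.~\cite{peng} prove matching bounds for randomized methods in high dimension, under a fixed upper model of bounded trace. We use the same kind of upper model, and Proposition~\ref{prop:base} adapts their quadratic with a hidden center. Methods that query directional derivatives under matrix smoothness are studied in~\cite{omiya,adapt}. Arjevani et al.~\cite{arjevani} show that $L\Delta\sigma^2/\epsilon^4$ full stochastic gradients are necessary in high dimension. We borrow their device of an oracle that is rarely informative.

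\subsubsection{Matrix--Vector Queries}
Amsel et al.~\cite{amsel} show that two-sided products give a nearly quadratic saving in structured matrix approximation. Closest to our work, Musco and Ramesh~\cite{musco} nearly characterize approximation on a \emph{known} sparsity pattern by the degeneracy of that pattern. Density is a weighted, basis-free analogue of their parameter. In our setting the pattern is unknown and the matrix changes at every step. To our knowledge, neither bound in the middle row of Table~\ref{tab:main} was known.

Several ingredients are standard. Treating heavy directions separately to reduce variance is the idea of Hutch++~\cite{hutch}. Our two Gram matrices resemble those of Shampoo~\cite{shampoo}, although we do not precondition with them. Our potential is a parallel sum~\cite{anderson}, and we analyze normalized steps as in~\cite{cutkosky}. Conditioning a random matrix on adaptive products is a familiar lower-bound technique~\cite{simchowitz,braverman}.

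\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for operator norms, and $\Pi_{\cU}$ for the orthogonal projector onto a subspace $\cU$. The letters $c$ and $C$ denote positive absolute constants that may change between uses.

\subsection{Federated Fine-Tuning from Sketches}
There are $N$ clients, and the objective is $F=\frac1N\sum_{n=1}^NF_n$ on $\R^{d_m\times d}$, where $r\le d\le d_m$. An oracle call by client $n$ specifies a point $W$ and matrices $P\in\R^{d\times r}$ and $Q\in\R^{d_m\times r}$. The oracle then draws a fresh stochastic gradient $G=\hat\nabla f_n(W)$. A \emph{one-sided} call returns $GP$, and a \emph{two-sided} call returns $GP$ and $G^\top Q$. For a sample loss $f$, both products are obtained by differentiating $f(W+B_1P^\top+QB_2^\top)$ at $B_1=0$, $B_2=0$.

Each client makes $J$ calls in each of $T$ rounds. The goal is an output $\widehat W$ with $\E\|\nabla F(\widehat W)\|\le\epsilon$. In the lower bounds, every call and the output may depend on all earlier replies of all clients and on private randomness. FedKRSO is thus a one-sided algorithm, with $J$ counting all its local steps in a round. The lower bounds also apply to the stronger goal $\E\|\nabla F(\widehat W)\|^2\le\epsilon^2$ used in~\cite{krso}.

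\subsection{Curvature Density}
Let $H$ be a positive semidefinite operator on $\R^{d_m\times d}$, and put $\|D\|_H^2=\ip{D}{HD}$. For subspaces $\cU\subseteq\R^{d_m}$ and $\cV\subseteq\R^d$, let $\cU\otimes\cV$ be the span of the matrices $uv^\top$ with $u\in\cU$ and $v\in\cV$. The \emph{density} of $H$ is
\begin{equation}\label{eq:density}
\Lambda(H)=\max_{\cU,\cV\ne\{0\}}\frac{\tr(H\,\Pi_{\cU\otimes\cV})}{\dim\cU+\dim\cV}.
\end{equation}

\begin{remark}
Density is subadditive in $H$. Plain $L$-smoothness corresponds to $H=LI$, whose density is at most $dL$. Two conditions give width-independent density. First, Cauchy--Schwarz gives $\Lambda(H)\le\frac12(\tr H^2)^{1/2}$. Second, $\Lambda(H)\le\max_{\|D\|_2\le1}\|D\|_H^2$, because a uniformly random partial isometry of maximal rank in $\cU\otimes\cV$ has covariance $\Pi_{\cU\otimes\cV}/\max\{\dim\cU,\dim\cV\}$. For example, a loss $\E\,\ell(Wx;y)$ with $1$-smooth $\ell$ has an upper model of density at most $\E\|x\|^2$.
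\end{remark}

\subsection{Gaussian Facts}
\begin{itemize}
\item[(G1)] Suppose that linear functionals of a standard Gaussian vector are revealed in turn, each chosen from the earlier values and independent randomness. Given everything revealed, the component orthogonal to these functionals is standard Gaussian on their orthogonal complement. This follows by induction from rotation invariance.
\item[(G2)] A standard Gaussian $n\times k$ matrix has expected operator norm at most $\sqrt n+\sqrt k$. For $k\le n$, its singular values lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. See~\cite[Sec.~5.3.1]{vershynin}.
\item[(G3)] Let $M\neq0$, and let $\Omega$ be standard Gaussian with three columns. Then $\|M\Omega\|^2/\|M\|^2$ is a convex combination of $\chi_3^2$ variables, and $\E[1/\chi_3^2]=1$. Hence $\E\|M\Omega\|^2=3\|M\|^2$, and Jensen's inequality gives
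\[
\E\|M\Omega\|^{-2}\le\|M\|^{-2},\qquad \E\|M\Omega\|\ge\|M\|,\qquad \tfrac12\le\|M\|\,\E\|M\Omega\|^{-1}\le1 .
\]
\end{itemize}

\section{Design of FedSyl}

\subsection{Overview of FedSyl}
For standard Gaussian vectors $p$ and $q$, both $Gpp^\top$ and $qq^\top G$ are unbiased estimators of $G$. The first puts its noise in the heavy rows of $G$, and the second puts its noise in the heavy columns. FedSyl combines them so that each entry relies mostly on the quieter one.

The server keeps two Gram matrices, $S_L\succeq0$ and $S_R\succeq I_d$, which record the directions that have been heavy so far. It defines the estimate $\widehat G$ as the unique solution of the Sylvester equation
\begin{equation}\label{eq:syl}
S_L\widehat G+\widehat GS_R=(Gpp^\top)S_R+S_L(qq^\top G).
\end{equation}
It then updates
\begin{equation}\label{eq:update}
S_L\gets S_L+uu^\top,\qquad S_R\gets S_R+vv^\top,\qquad\text{where } u=\frac{Gp}{\|Gp\|},\quad v=\frac{G^\top q}{\|G^\top q\|}.
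\end{equation}
Both steps use only the products $Gp$ and $G^\top q$. At the initial pair $(S_L,S_R)=(0,I_d)$, the solution of~\eqref{eq:syl} is the FedKRSO estimator $Gpp^\top$. Algorithm~\ref{alg} gives the full method.

\begin{algorithm}[h]
\caption{FedSyl}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W^0$, rank $r\ge4$, number of steps $R$, rounds per step $b$, learning rate $\eta$.
\STATE \textbf{Initialize:} $S_L=0$, $S_R=I_d$.
\FOR{$t=0$ to $R-1$}
\STATE The server broadcasts a seed for fresh standard Gaussian matrices $P=[p_1\cdots p_r]$ and $Q=[q_1\cdots q_r]$.
\STATE In each of $b$ rounds, every client makes $J$ calls $(W^t,P,Q)$ and uploads its average reply.
\STATE By averaging, the server obtains $GP$ and $G^\top Q$, where $G$ is the mean of the $bNJ$ stochastic gradients.
\STATE Set $\nu=\|G[p_{r-2}\ p_{r-1}\ p_r]\|$. If $\nu=0$, set $W^{t+1}=W^t$ and go to the next step.
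\STATE For $i=1,\dots,r-3$ in turn, obtain $\widehat G_i$ from~\eqref{eq:syl} with $(p_i,q_i)$, and then apply~\eqref{eq:update}.
\STATE Set $D^t=\frac{1}{(r-3)\nu}\sum_i\widehat G_i$. Broadcast a least-rank matrix $\widetilde D^t$ with $\|\widetilde D^t-D^t\|\le1/4$.
\STATE Every client sets $W^{t+1}=W^t-\eta\widetilde D^t$.
\ENDFOR
\STATE \textbf{Output:} $W^t$ for an index $t\in\{0,\dots,R-1\}$ drawn uniformly in advance.
\end{algorithmic}
\end{algorithm}

\subsection{Communication Overhead and Memory Footprint}
A client uploads $r(d_m+d)$ numbers per round. It can apply $\widetilde D^t$ in place, one rank-one term at a time, so it stores $O(r(d_m+d))$ numbers besides the model. As in~\cite{krso}, activations are not counted. The server stores $O(d_m^2)$ numbers and solves the Sylvester equations.

The broadcast has expected rank $O(r\log(rR)\log d_m)$. To see this, we use the rational approximation argument of~\cite{bt}. Let $Y$ be the right side of~\eqref{eq:syl}, which has rank at most two. For $s>0$ and $\phi_s(x)=(x-s)/(x+s)$,
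\[
\widehat G-\phi_s(S_L)\widehat G\phi_s(S_R)=2s(S_L+sI)^{-1}Y(S_R+sI)^{-1}.
\]
The remainder $\phi_s(S_L)\widehat G\phi_s(S_R)$ again solves a Sylvester equation whose right side has rank at most two, so the identity can be iterated. The spectrum of $S_R$ lies in $[1,rR]$. One sweep over $s=1,2,4,\dots,2^{\lceil\log_2(rR)\rceil}$ therefore divides the norm of the remainder by at least $3$, at a cost of $O(\log(rR))$ in rank. Since $\|\widehat G\|\le\|Gpp^\top\|+\|qq^\top G\|$, (G3) gives $\E[\|\widehat G\|/\nu]\le2\sqrt{d_m}$. So an expected $O(\log d_m)$ sweeps bring each of the $r-3$ remainders below $\nu/4$.

\section{Convergence Analysis}

\begin{assumption}[Upper model]\label{as:H}
The losses are differentiable and $F(W^0)-\inf F\le\Delta$. There is an operator $H$ with $0\preceq H\preceq LI$ and $\Lambda(H)\le\Lambda$ such that, for all $W$ and $D$,
\begin{equation}\label{eq:model}
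F(W+D)\le F(W)+\ip{\nabla F(W)}{D}+\tfrac12\|D\|_H^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Bounded noise variance]\label{as:noise}
Calls use independent randomness. For all $n$ and $W$, we have $\E\hat\nabla f_n(W)=\nabla F_n(W)$ and $\E\|\hat\nabla f_n(W)-\nabla F_n(W)\|^2\le\sigma^2$.
\end{assumption}

Algorithms know the numbers $L,\Lambda,\Delta,\sigma$. They do not know $H$ unless we say so.

Define the commuting operators $\cL D=S_LD$ and $\cR D=DS_R$, and put
\[
\cM=\cR(\cL+\cR)^{-1},\qquad \Phi=\cL\cR(\cL+\cR)^{-1}.
\]
Equation~\eqref{eq:syl} says that $\widehat G=\cM(Gpp^\top)+(I-\cM)(qq^\top G)$. The first lemma charges the variance of $\widehat G$ to the growth of $\Phi$.

\begin{lemma}\label{lem:step}
Fix $G\ne0$, $S_L\succeq0$ and $S_R\succeq I$. Let $p,q$ be independent standard Gaussian vectors, and let $\Phi^+$ be the value of $\Phi$ after~\eqref{eq:update}. Then $\E\widehat G=G$, and for every $H\succeq0$,
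\[
\E\|\widehat G-G\|_H^2\le18\,\|G\|^2\,\E\tr\bigl(H(\Phi^+-\Phi)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Unbiasedness follows from $\E pp^\top=I$ and $\E qq^\top=I$. Fix a matrix $D$, and write $D_1=\cM D$ and $D_2=D-D_1$. Then $\ip{D}{\widehat G}=p^\top G^\top D_1p+q^\top D_2G^\top q$. Since $\operatorname{Var}(p^\top Mp)\le2\|M\|^2$ for every square $M$,
\begin{equation}\label{eq:var}
\operatorname{Var}\ip{D}{\widehat G}\le2\|G^\top D_1\|^2+2\|D_2G^\top\|^2 .
\end{equation}
Let $y=Gp$, and let $w$ be a vector with $G^\top w\ne0$. The Gaussian fourth-moment formula gives $\E[\ip wy^2\|y\|^2]\le3\|G^\top w\|^2\|G\|^2$. By Cauchy--Schwarz,
\[
\E\frac{\ip wy^2}{\|y\|^2}\ge\frac{(\E\ip wy^2)^2}{\E[\ip wy^2\|y\|^2]}\ge\frac{\|G^\top w\|^2}{3\|G\|^2}.
\]
Thus $GG^\top\preceq3\|G\|^2\E uu^\top$, and likewise $G^\top G\preceq3\|G\|^2\E vv^\top$. With $\ell_{u,v}(D)=\|u^\top D_1\|^2+\|D_2v\|^2$, the right side of~\eqref{eq:var} is at most $6\|G\|^2\E\ell_{u,v}(D)$.

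Next, $\ip D{\Phi D}$ is the minimum over $Y$ of $\ip Y{\cL Y}+\ip{D-Y}{\cR(D-Y)}$, attained at $Y=D_1$. Use the same formula for $\Phi^+$, and substitute $Y=D_1+Z$. This gives
\[
\ip D{(\Phi^+-\Phi)D}=\min_Z\Bigl\{\ip Z{(\cL+\cR)Z}+\|u^\top(D_1+Z)\|^2+\|(D_2-Z)v\|^2\Bigr\}.
\]
The first term is at least $\|Z\|^2\ge\frac12\|u^\top Z\|^2+\frac12\|Zv\|^2$. Any vectors $x,z$ satisfy $\frac12\|z\|^2+\|x+z\|^2\ge\frac13\|x\|^2$. Hence, for all unit vectors $u$ and $v$,
\begin{equation}\label{eq:growth}
\ip D{(\Phi^+-\Phi)D}\ge\tfrac13\ell_{u,v}(D).
\end{equation}
So $\operatorname{Var}\ip D{\widehat G}\le18\|G\|^2\E\ip D{(\Phi^+-\Phi)D}$. Write $\|\cdot\|_H^2=\sum_j\ip{D^{(j)}}{\cdot}^2$ and sum over $D=D^{(j)}$ to finish.
\end{IEEEproof}

The next lemma bounds the total growth of $\Phi$ by the density.

\begin{lemma}\label{lem:total}
Start from $(S_L,S_R)=(0,I_d)$, and apply~\eqref{eq:syl} and~\eqref{eq:update} to at most $n$ nonzero matrices $G_1,G_2,\dots$. Each matrix may depend on the past, but it is fixed before its own Gaussian pair is drawn. Then, for every $H\succeq0$,
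\[
\E\sum_i\frac{\|\widehat G_i-G_i\|_H^2}{\|G_i\|^2}\le18\,\Lambda(H)\,(2n+d).
\]
\end{lemma}
\begin{IEEEproof}
Initially $\Phi=0$. By Lemma~\ref{lem:step}, the left side is at most $18\,\E\tr(H\Phi)$ for the final $\Phi$. Let $(\alpha_i,e_i)$ and $(\beta_j,f_j)$ be orthonormal eigensystems of $S_L$ and $S_R$. Then $e_if_j^\top$ is an eigenvector of $\Phi$ with eigenvalue $\alpha_i\beta_j/(\alpha_i+\beta_j)\le\min\{\alpha_i,\beta_j\}$. Let $\cU_s$ and $\cV_s$ be spanned by the $e_i$ with $\alpha_i>s$ and by the $f_j$ with $\beta_j>s$. By~\eqref{eq:density},
\begin{equation}\label{eq:cake}
\tr(H\Phi)\le\int_0^\infty\tr(H\,\Pi_{\cU_s\otimes\cV_s})\,ds\le\Lambda(H)\int_0^\infty(\dim\cU_s+\dim\cV_s)\,ds=\Lambda(H)(\tr S_L+\tr S_R).
\end{equation}
The two traces sum to at most $2n+d$.
\end{IEEEproof}

\begin{remark}[Why density is the right parameter]
For every $H\neq0$, any unbiased estimator built from one left and one right product has $\E\|\widehat G\|_H^2\ge\Lambda(H)\|G\|^2$ for some $G\ne0$. Indeed, let $\Pi=\Pi_{\cU\otimes\cV}$ attain~\eqref{eq:density}, and take $G=\Pi H^{1/2}Z$ with $Z$ standard Gaussian. The products reveal at most $k=\dim\cU+\dim\cV$ linear functionals of $Z$. Unbiasedness, (G1) and Cauchy--Schwarz give $\E\|G\|^2=\tr(H\Pi)=\E\ip{H^{1/2}\widehat G}{Z}\le(k\,\E\|\widehat G\|_H^2)^{1/2}$, which implies the claim.
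\end{remark}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:H} and~\ref{as:noise} hold, with $4\le r\le d$ and $\epsilon^2\le L\Delta$. With $R,b,\eta$ chosen without knowledge of $H$, FedSyl achieves $\E\|\nabla F(\widehat W)\|\le\epsilon$ in
\begin{equation}\label{eq:upper}
T\le C\left(1+\frac{\sigma^2}{NJ\epsilon^2}\right)\left(\frac{L\Delta}{\epsilon^2}+\frac{\kappa+\sqrt{d\kappa}}{r}\right)
\end{equation}
rounds.
\end{theorem}
\begin{IEEEproof}
Take $b=\max\{1,\lceil256\sigma^2/(NJ\epsilon^2)\rceil\}$. Consider step $t$, and write $\nabla_t=\nabla F(W^t)$. All clients contribute equally to $G$, so $\E\|G-\nabla_t\|\le\sigma/\sqrt{bNJ}\le\epsilon/16$.

Condition on the past and on $G\ne0$. The scalar $\nu$ is independent of the $\widehat G_i$, and the errors $\widehat G_i-G$ are martingale differences. By (G3), $\E D^t=\theta G/\|G\|$ for some $\theta\in[\frac12,1]$, and
\begin{equation}\label{eq:second}
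\E\|D^t\|_H^2\le L+\frac1{(r-3)^2}\sum_i\frac{\E\|\widehat G_i-G\|_H^2}{\|G\|^2}.
\end{equation}
We have $\ip{\nabla_t}{G}/\|G\|\ge\|\nabla_t\|-2\|G-\nabla_t\|$ and $\|\widetilde D^t-D^t\|\le\frac14$. Therefore
\begin{equation}\label{eq:align}
\E\ip{\nabla_t}{\widetilde D^t}\ge\tfrac14\|\nabla_t\|-2\|G-\nabla_t\| .
\end{equation}
If $G=0$, the step is skipped, and~\eqref{eq:align} holds with $\widetilde D^t=0$.

Now remove the conditioning. Since $\frac12\|\widetilde D^t\|_H^2\le\|D^t\|_H^2+L/16$ and $r-3\ge r/4$, inequality~\eqref{eq:second} and Lemma~\ref{lem:total} with $n=(r-3)R$ give
\[
\frac12\sum_{t<R}\E\|\widetilde D^t\|_H^2\le\gamma:=2LR+\frac{144\Lambda R}{r}+\frac{288\Lambda d}{r^2}.
\]
Sum~\eqref{eq:model} over the steps, apply~\eqref{eq:align}, and take $\eta=\sqrt{\Delta/\gamma}$. Then
\[
\frac1R\sum_{t<R}\E\|\nabla_t\|\le\frac\epsilon2+\frac4R\left(\frac\Delta\eta+\eta\gamma\right)=\frac\epsilon2+\frac{8\sqrt{\Delta\gamma}}{R}.
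\]
This is at most $\epsilon$ once $R\ge C\bigl(L\Delta/\epsilon^2+(\kappa+\sqrt{d\kappa})/r\bigr)$. Finally, $T=bR$.
\end{IEEEproof}

\begin{remark}[The other upper bounds in Table~\ref{tab:main}]\label{rem:frozen}
If $(S_L,S_R)$ is frozen at $(0,I)$, the method is one-sided and $\E\|\widehat G-G\|_H^2\le L(d+1)\|G\|^2$. The same proof then gives~\eqref{eq:upper} with second factor $dL\Delta/(r\epsilon^2)$.

If $H$ is known, make $d$ updates offline. In each, choose the unit vectors $u,v$ that maximize $\sum_j\ell_{u,v}(D^{(j)})$. By~\eqref{eq:growth} and~\eqref{eq:cake}, these maxima sum to at most $9\Lambda d$, so one of them is at most $9\Lambda$. Freeze the pair $(S_L,S_R)$ at which it occurs. By~\eqref{eq:var} and the singular value decomposition of $G$, this pair gives $\E\|\widehat G-G\|_H^2\le18\Lambda\|G\|^2$ for all $G$. The term $\sqrt{d\kappa}$ then disappears from~\eqref{eq:upper}.
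\end{remark}

\section{Lower Bounds}

We now show that the term $\sqrt{d\kappa}$ cannot be removed when $H$ is unknown. The gradient of our instance is dominated by a dense random matrix $U$. Every sketch of $U$ arrives mixed with noise from two hidden subspaces of dimension $m$, and the loss penalizes motion in those subspaces. Separating $U$ from this noise takes order $m$ products, while the penalty has density only $O(m^2/d)$. The main difficulty is that the gradient of the penalty also carries information about the subspaces.

\subsection{The Hard Instance}
We use only the first $d$ rows of $W$, so we may assume $d_m=d$. By translation, $W^0=0$. Fix an integer $m$ with $\sqrt d\le m\le c_0d$, where $c_0$ is a small absolute constant. In particular, $m\ge1/c_0$. Put
\[
\beta=m/d,\qquad a=\sqrt m/d .
\]
Let $U\in\R^{d\times d}$ and $A,B\in\R^{d\times m}$ be independent standard Gaussian matrices. For small $c_0$, the event
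\[
\mathcal E=\bigl\{d/2\le\|U\|\le2d,\ \ \|A\|_2\le2\sqrt d,\ \ \|B\|_2\le2\sqrt d\bigr\}
\]
has probability at least $0.9$.

For $M\in\R^{m\times d}$, let $\psi(M)=\E\sqrt{1+\|M\Omega\|^2}$, where $\Omega\in\R^{d\times3}$ is standard Gaussian. Let $h(x)$ equal $x$ for $x\ge0$, equal $x+x^2/2$ on $[-1,0]$, and equal $-1/2$ for $x\le-1$. Define $F_0=h\circ g$, where
\[
g(W)=\psi(aA^\top W)+\psi(aB^\top W^\top)+\sqrt{1+\beta^2\|W\|^2}-\frac{\ip UW}{d}.
\]
We use $\psi$ in place of a smoothed Frobenius norm because its normalization can be estimated from three products. With $V=M\Omega$ and $\varphi=\sqrt{1+\|V\|^2}$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\nabla\psi(M)=\E\bigl[\varphi^{-1}V\Omega^\top\bigr]=\E\bigl[\varphi^{-1}(3I-\varphi^{-2}VV^\top)\bigr]M .
\end{equation}

The stochastic gradient of $g$ uses the following independent matrices, drawn afresh on each call:
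\begin{itemize}
\item $\Omega,\Omega'\in\R^{d\times3}$ are standard Gaussian;
\item $X,Y\in\R^{m\times d}$ have independent $\mathcal N(0,1/m)$ entries;
\item $Z,Z'\in\R^{m\times m}$ come from the Gaussian orthogonal ensemble, with variance $1/m$ off the diagonal and $2/m$ on it.
\end{itemize}
Take $V=aA^\top W\Omega$, and set
\[
\Sigma=\varphi^{-1}\bigl(3I-\varphi^{-2}VV^\top+\beta^{-1/2}Z\bigr).
\]
Define $\Sigma'$ in the same way from $aB^\top W^\top\Omega'$ and $Z'$. Both matrices are symmetric. Let
\begin{equation}\label{eq:oracle}
\hat\nabla g(W)=a^2A\Sigma A^\top W+a^2WB\Sigma'B^\top+\frac{\beta^2W}{\sqrt{1+\beta^2\|W\|^2}}-\frac{U+AX+Y^\top B^\top}{d}.
\end{equation}
We call a point $W$ \emph{unsolved} if
\begin{equation}\label{eq:unsolved}
\ip UW\le\sqrt m\,\bigl(\|A^\top W\|+\|WB\|\bigr)+m\|W\| .
\end{equation}

\begin{lemma}\label{lem:instance}
For small $c_0$, the following hold on $\mathcal E$.
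\begin{enumerate}
\item[(a)] $F_0$ is convex, $F_0(0)-\inf F_0\le4$, and $F_0$ has an upper model $H_0$ with $\|H_0\|_2\le C$ and $\Lambda(H_0)\le Cm^2/d$.
\item[(b)] At every unsolved point, $h'(g(W))=1$ and $\|\nabla F_0(W)\|\ge1/4$.
\item[(c)] At every point, $\E\hat\nabla g(W)=\nabla g(W)$ and $\E\|\hat\nabla g(W)\|^2\le C$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $\sqrt{1+\|\cdot\|^2}$ is convex, $1$-Lipschitz and $1$-smooth. So $\psi$ is convex, and its first and second derivatives along $D$ are bounded by $\sqrt3\|D\|$ and $3\|D\|^2$. By (G3), $\psi(M)\ge\|M\|$.

(a) The function $g$ is convex with $g(0)=3$, and $h$ is convex, nondecreasing and at least $-1/2$. This gives the first two claims. Put
\[
q(D)=a^2\|A^\top D\|^2+a^2\|DB\|^2+\beta^2\|D\|^2+\ip UD^2/d^2 .
\]
Then $\ip{\nabla g}D^2\le8q(D)$, and the second derivative of $g$ along $D$ is at most $3q(D)$. Since $h'$ is $1$-Lipschitz with values in $[0,1]$, we may take $\|D\|_{H_0}^2=11q(D)$. The four terms of $q$ have operator norms at most $4\beta$, $4\beta$, $\beta^2$ and $4$. The trace of the first term on $\cU\otimes\cV$ is $a^2\|\Pi_{\cU}A\|^2\dim\cV\le(4m^2/d)\dim\cV$, and the second term is symmetric. The last two terms have densities at most $m^2/(2d)$ and $2$. The claim follows because $m^2/d\ge1$.

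(b) Inequality~\eqref{eq:unsolved} and $\psi(M)\ge\|M\|$ give $g(W)\ge0$. Hence $h'(g(W))=1$, and
\[
\|\nabla F_0(W)\|=\|\nabla g(W)\|\ge\frac{\|U\|}{d}-\sqrt3a(\|A\|_2+\|B\|_2)-\beta\ge\frac12-4\sqrt{3\beta}-\beta\ge\frac14 .
\]

(c) Unbiasedness follows from~\eqref{eq:stein}. Let $M=aA^\top W$, so that the first term of~\eqref{eq:oracle} is $aA\Sigma M$. We have $\E\|AZM\|^2\le\frac2m\|A\|^2\|M\|^2\le8d\|M\|^2$. By (G3), $\|M\|^2\E\varphi^{-2}\le1$. Therefore
\[
\E\|aA\Sigma M\|^2\le a^2\bigl(9\|A\|_2^2+8d/\beta\bigr)\le36\beta+8 .
\]
The second term is symmetric, and the third has norm at most $\beta$. For the last term, $\|U\|^2$, $\E\|AX\|^2$ and $\E\|BY\|^2$ are each at most $4d^2$.
\end{IEEEproof}

\subsection{What the Sketches Reveal}

\begin{lemma}\label{lem:hide}
There are absolute constants $c_0,c_1>0$ for which the following holds. Suppose that an algorithm makes at most $n_0=\lfloor c_1m/r\rfloor$ two-sided calls to the oracle $\hat\nabla g$. Then all its query points and its output are unsolved with probability at least $0.9$. The probability is over $(U,A,B)$, the oracle noise and the algorithm.
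\end{lemma}
\begin{IEEEproof}
Fix the randomness of the algorithm. We may assume that every $P$ and $Q$ has orthonormal columns. The noise matrices of each call are disclosed once that call has been specified. Put $k=5rn_0\le5c_1m$. The constants $C$ below do not depend on $c_0$ or $c_1$.

\emph{Step 1: Simulation by linear measurements.}
We maintain subspaces $\cU,\cV\subseteq\R^d$, $\cS\subseteq\cV\oplus\R^m$ and $\cT\subseteq\cU\oplus\R^m$, all initially zero. At each moment, the revealed data are
\begin{equation}\label{eq:revealed}
\Pi_{\cU}U\Pi_{\cV},\qquad \Pi_{\cU}A,\qquad \Pi_{\cV}B,\qquad [U\ A]\,\Pi_{\cS},\qquad [U^\top\ B]\,\Pi_{\cT}.
\end{equation}
On a call $(W,P,Q)$, first add the columns of $Q,WP,W\Omega$ to $\cU$, and add those of $P,W^\top Q,W^\top\Omega'$ to $\cV$. This reveals $\Sigma$, $\Sigma'$ and the matrices $[A^\top WP\ \ A^\top Q]$ and $[B^\top W^\top Q\ \ B^\top P]$. Let $E$ and $E'$ be the Gram--Schmidt bases of the column spaces of these two matrices. Next, add to $\cS$ the columns of
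\begin{equation}\label{eq:columns}
\begin{bmatrix}P&0\\ XP&\sqrt\beta\,\varphi\,\Sigma E\end{bmatrix}.
\end{equation}
Add to $\cT$ the analogous columns formed from $Q,Y,\Sigma',E'$. This reveals $UP+AXP$, $A\Sigma E$, $U^\top Q+BYQ$ and $B\Sigma'E'$. By~\eqref{eq:oracle}, both $\hat\nabla g(W)P$ and $\hat\nabla g(W)^\top Q$ are now determined. Each subspace receives at most $5r$ vectors per call, and hence at most $k$ in total.

\emph{Step 2: The conditional mean.}
Enlarge the subspaces one orthogonal unit vector at a time. If $u\perp\cU$ and $w\perp\cS$, then the functional $u^\top[U\ A]w$ is orthogonal to every functional in~\eqref{eq:revealed}. For the fourth item this follows from $w\perp\cS$. The other items involve $U$ and $A$ only through $\Pi_{\cU}U$ and $\Pi_{\cU}A$, because $\cT\subseteq\cU\oplus\R^m$. By (G1), the conditional mean $(\bar U,\bar A,\bar B)$ therefore changes as follows.
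\begin{itemize}
\item Adding $u$ to $\cU$ reveals $u^\top[U\ A]w$ for $w\in\cV\oplus\R^m$, which was already known for $w\in\cS$. So $[\bar U\ \bar A]$ changes by $uz^\top$, where $z$ is conditionally standard Gaussian on $(\cV\oplus\R^m)\cap\cS^\perp$.
\item Adding $s\in\cV\oplus\R^m$ to $\cS$ reveals $[U\ A]s$, whose component in $\cU$ was already known. So $[\bar U\ \bar A]$ changes by $zs^\top$, where $z$ is conditionally standard Gaussian on $\cU^\perp$.
\end{itemize}
Neither move changes $\bar B$. Let $\Gamma=[\Gamma_1\ \Gamma_2]$ be the sum of the increments of the first kind, and let $\Xi=[\Xi_1\ \Xi_2]$ be the sum of those of the second kind. The two blocks have $d$ and $m$ columns. The moves on $\cV$ and $\cT$ are symmetric and give matrices $\Gamma'$ and $\Xi'$. At every moment,
\begin{equation}\label{eq:mean}
\bar U=\Xi_1+\Gamma_1+(\Xi_1'+\Gamma_1')^\top,\qquad \bar A=\Xi_2+\Gamma_2,\qquad \bar B=\Xi_2'+\Gamma_2',
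\end{equation}
and the rows of $\Xi$ lie in $\cS$.

Consider any sequence of conditionally centered Gaussian vectors with covariances at most $I$. Adding conditionally independent Gaussians with the complementary covariances turns it into a sequence of independent standard Gaussian vectors. By Jensen's inequality, this does not decrease the expected operator norm of the matrix they form. The vectors $s$ are orthonormal, as are the vectors $u$. So (G2) gives, at the final moment,
\[
\E\|\Xi\|_2\le\sqrt d+\sqrt k,\qquad \E\|\Gamma_2\|_2\le\sqrt m+\sqrt k .
\]
Also $\E\|\Gamma_1\|^2\le k^2$, because $\dim\cU,\dim\cV\le k$. All three norms are nondecreasing in time. By Markov's inequality, with probability at least $0.97$,
\begin{equation}\label{eq:norms}
\|\Xi\|_2\le C\sqrt d,\qquad \|\Gamma_2\|_2\le C\sqrt m,\qquad \|\Gamma_1\|\le Ck
\end{equation}
at all moments, and the same holds for the primed matrices.

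\emph{Step 3: The lower blocks in~\eqref{eq:columns} have few small singular values.}
Place all matrices~\eqref{eq:columns} used so far side by side. Call the upper block $\mathbf P$ and the lower block $\mathbf X$. Then $\|\mathbf P\|^2\le k$. Write $\mathbf X=\mathbf X_0+\mathbf X_1$, where $\mathbf X_0$ collects the blocks $[XP\ \ ZE]$. Every column of $\mathbf X_1$ has norm at most $3\sqrt\beta$, so $\|\mathbf X_1\|^2\le9\beta k$.

In each call, $P$ and $E$ are determined by $(U,A,B)$ and the past, so they are independent of that call's $X$ and $Z$. Write $ZE=(I-EE^\top)ZE+E(E^\top ZE)$, and replace $E^\top ZE$ by a fresh matrix with independent $\mathcal N(0,1/m)$ entries. By rotation invariance, these replacements turn $\mathbf X_0$ into an initial segment of an $m\times k$ matrix with independent $\mathcal N(0,1/m)$ entries. Each replaced block has order at most $2r$, so by (G2) its change has expected squared operator norm at most $Cr/m$. The total change thus has expected squared operator norm at most $Cn_0r/m\le Cc_1$.

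Take $c_1$ small and $m$ large. By (G2) and Markov's inequality, with probability at least $0.98$ we have $\|\mathbf X_0w\|\ge\|w\|/2$ for all $w$, at all moments. On this event, any unit vector $w$ with $\|\mathbf Xw\|<1/4$ has $\|\mathbf X_1w\|\ge1/4$. So the number $j$ of singular values of $\mathbf X$ below $1/4$ satisfies
\begin{equation}\label{eq:j}
j\le16\|\mathbf X_1\|^2\le144\beta k .
\end{equation}
The same holds for the columns added to $\cT$, again with probability at least $0.98$.

\emph{Step 4: Correlation with $\Xi_1$ forces correlation with $\Xi_2$.}
Since the rows of $\Xi$ lie in $\cS$, there is a matrix $\mathbf C$ with $\Xi_1=\mathbf C\mathbf P^\top$ and $\Xi_2=\mathbf C\mathbf X^\top$. Let $\Pi$ project onto the right singular vectors of $\mathbf X$ whose singular values are at least $1/4$. Then $\Pi=\mathbf X^\top\mathbf M$ for a matrix $\mathbf M$ with $\|\mathbf M\|_2\le4$. Let $\Pi_0$ project onto the column space of $\mathbf P(I-\Pi)$, which has dimension at most $j$. Since $(I-\Pi)\mathbf P^\top(I-\Pi_0)=0$,
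\[
\Xi_1=\Xi_1\Pi_0+\Xi_2\,\mathbf M\mathbf P^\top(I-\Pi_0).
\]
By~\eqref{eq:norms} and~\eqref{eq:j}, $\|\Xi_1\Pi_0\|\le\sqrt j\,\|\Xi\|_2\le C\sqrt{km}$. Also $\|\mathbf M\mathbf P^\top(I-\Pi_0)\|\le4\sqrt k$. Therefore every $W$ satisfies
\begin{equation}\label{eq:force}
\ip{\Xi_1}W\le C\sqrt{km}\,\|W\|+4\sqrt k\,\|\Xi_2^\top W\| .
\end{equation}
The same inequality holds for $\Xi'$ and $W^\top$.

\emph{Step 5: The unrevealed part.}
Let $W$ be a query point or the output, and condition on the data at the moment it is chosen. By (G1), $(U-\bar U,A-\bar A,B-\bar B)$ is centered Gaussian with covariance at most $I$. In particular, $\E\|(A-\bar A)^\top W\|\le\sqrt m\|W\|$, and similarly for $B$. By (G2), each of the inequalities
\begin{equation}\label{eq:resid}
\ip{U-\bar U}W\le\sqrt m\|W\|,\qquad \|(A-\bar A)^\top W\|\le2\sqrt m\|W\|,\qquad \|W(B-\bar B)\|\le2\sqrt m\|W\|
\end{equation}
fails with probability at most $e^{-m/2}$. There are at most $n_0+1\le m$ such points. For large $m$, all these inequalities hold with probability at least $0.99$.

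The events above hold together with probability at least $0.9$. On them, \eqref{eq:mean}, \eqref{eq:norms} and~\eqref{eq:resid} give
\[
\|\Xi_2^\top W\|\le\|A^\top W\|+C\sqrt m\|W\|,\qquad \|W\Xi_2'\|\le\|WB\|+C\sqrt m\|W\| .
\]
Substitute these into~\eqref{eq:force} and its primed version, and add the contributions of $\Gamma_1$, $\Gamma_1'$ and $U-\bar U$. We obtain
\[
\ip UW\le4\sqrt k\,\bigl(\|A^\top W\|+\|WB\|\bigr)+\bigl(C\sqrt{km}+\sqrt m\bigr)\|W\| .
\]
Since $k\le5c_1m$ and $m\ge1/c_0$, this implies~\eqref{eq:unsolved} when $c_1$ and $c_0$ are small.
\end{IEEEproof}

\subsection{The Number of Rounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le r\le d\le d_m$, and suppose that
\begin{equation}\label{eq:regime}
\Lambda\Delta/d\le\epsilon^2\le c\min\{\Lambda\Delta,\ L\Delta,\ \sigma^2\}.
\end{equation}
Any two-sided algorithm that is not given $H$, and achieves $\E\|\nabla F(\widehat W)\|\le\epsilon$ in $T$ rounds on every instance satisfying Assumptions~\ref{as:H} and~\ref{as:noise}, has
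\[
T\ge c\,\frac{\sigma^2}{NJ\epsilon^2}\cdot\frac{\sqrt{d\kappa}}{r}=c\,\frac{\sigma^2\sqrt{d\Lambda\Delta}}{rNJ\epsilon^3}.
\]
The bound holds even if all clients have the same convex, $L$-smooth loss.
\end{theorem}
\begin{IEEEproof}
Give every client the loss $F(W)=\frac\Delta4F_0(W/\lambda)$, where $\lambda=\Delta/(64\epsilon)$. This scaling multiplies gradients by $16\epsilon$ and the upper model by $1024\epsilon^2/\Delta$. Take $m=\lfloor c_2\sqrt{d\kappa}\rfloor$, with $c_2\le c_0$ so small that Lemma~\ref{lem:instance}(a) gives density at most $\Lambda$. By~\eqref{eq:regime}, $1/c\le\kappa\le d$. For small $c$, we therefore have $\sqrt d\le m\le c_0d$, and the upper model has norm at most $L$. So on $\mathcal E$, Assumption~\ref{as:H} holds, and $F$ is convex and hence $L$-smooth.

On each call, the oracle tosses a coin that shows heads with probability $\rho=C\epsilon^2/\sigma^2\le1$. On tails, the stochastic gradient is $0$. On heads, it is
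\[
16\epsilon\rho^{-1}\,h'(g(W/\lambda))\,\hat\nabla g(W/\lambda).
\]
By Lemma~\ref{lem:instance}(c), Assumption~\ref{as:noise} holds on $\mathcal E$ for a suitable $C$.

Suppose that $\rho NJT\le c_1m/(10r)$. Since $n_0+1>c_1m/r$, Markov's inequality shows that there are at most $n_0$ heads with probability at least $0.9$. Condition on such a sequence of coins, and run the algorithm against the modified oracle in which $h'$ is replaced by $1$. This run makes at most $n_0$ calls to $\hat\nabla g$. By Lemma~\ref{lem:hide}, with probability at least $0.9$, the point $W/\lambda$ is unsolved at every heads call and at the output. In that case $h'=1$ at every heads call, so by induction the modified run coincides with the true run.

It follows from Lemma~\ref{lem:instance}(b) that, with probability at least $0.7$, the event $\mathcal E$ holds and $\|\nabla F(\widehat W)\|\ge4\epsilon$. Hence some fixed $(U,A,B)\in\mathcal E$ has $\E\|\nabla F(\widehat W)\|>\epsilon$. A successful algorithm must therefore have $NJT>c_1m/(10r\rho)$, which is the claimed bound.
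\end{IEEEproof}

The remaining lower bounds in Table~\ref{tab:main} need only a quadratic with a hidden center, as in~\cite{peng}.

\begin{proposition}\label{prop:base}
Under the conditions of Theorem~\ref{thm:lower}, suppose that the algorithm is given $H$. Then it needs $NJT\ge c\sigma^2d/(r\epsilon^2)$ if it is one-sided, and $NJT\ge c\sigma^2\kappa/(r\epsilon^2)$ if it is two-sided.
\end{proposition}
\begin{IEEEproof}
Let $\mathcal I$ index the first row in the one-sided case. In the two-sided case, let it index an $n\times n$ block, where $n=\lfloor c_3\kappa\rfloor$ for a small constant $c_3$. Take $F_0(W)=\frac12\|W_{\mathcal I}-U\|^2$, where $U$ has independent $\mathcal N(0,1/|\mathcal I|)$ entries on $\mathcal I$. The upper model is the projector onto these entries, and its density is at most $1$ and $n/2$ in the two cases. The stochastic gradient is $W_{\mathcal I}-U/\rho$ with probability $\rho$, and $W_{\mathcal I}$ otherwise. For small $c$, the set $\mathcal I$ is large, so $\|U\|\le2$ with probability at least $0.9$. On that event, the gap is at most $2$ and the variance is at most $4/\rho$.

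A heads call reveals at most $r$ linear functionals of $U$ in the first case, and at most $2rn$ in the second. After at most $d/(2r)$ or $n/(4r)$ heads, respectively, at least half of the dimensions remain unrevealed. By (G1), $\|\nabla F_0(\widehat W)\|\ge1/4$ with probability at least $0.9$. Rescale and count heads as in the proof of Theorem~\ref{thm:lower}.
\end{IEEEproof}

\begin{remark}[Tightness]
Assume~\eqref{eq:regime}, $r\ge4$ and $NJ\le\sigma^2/\epsilon^2$. If $rL\Delta/\epsilon^2\le\sqrt{d\kappa}$, then Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to an absolute constant. For larger $r$, the bound~\eqref{eq:upper} reduces to the rate $O(L\Delta\sigma^2/(NJ\epsilon^4))$ of minibatch SGD with full gradients. Now let $d$ grow with $L,\Lambda,\Delta,\sigma,\epsilon,N,J$ fixed. The rank needed to keep $T$ bounded is $\Theta(d)$ for one-sided sketches, $\Theta(\sqrt d)$ for two-sided sketches, and $\Theta(1)$ for two-sided sketches with known $H$.
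\end{remark}

\section{Conclusion}
For wide layers with bounded curvature density, no choice of seeds, subspaces or optimizer makes the one-sided oracle of FedKRSO sublinear in the width. Two-sided sketches reduce the dependence to $\sqrt d$, and this is optimal when the curvature is unknown. The lower bound relies on fresh noise that is only required to be unbiased with bounded variance. It does not cover exact gradients, repeated passes over one sample, function values, or oracles required to be gradients of smooth sample losses. We also prove no matching lower bound for $d<\kappa$, where FedSyl already attains our upper bound for known curvature. Whether repeated passes can lower the exponent $1/2$ is left open.

\end{document}
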